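\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Unbiased Alignment with Noisy Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward models and language model policies are often trained on comparisons
whose labels may have been flipped. For this setting, Wang et al.\ (2026)
proposed the URM and UDPO losses and proved a three-part guarantee: the losses
recover the clean optimum, keep doing so when the flip rate is overestimated,
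and are classification-calibrated. We give a short, self-contained proof of the
whole guarantee, including the correction formulas and the exact excess risk
bound. Up to a constant, each loss is the negative log return of a bet with a
capped stake. One derivative then settles recovery, overestimation, and
calibration. The excess risk bound follows by giving a predictor a fixed stake
on the better answer wherever it picks the worse one. The argument needs no
formula for the optimal risk, no convex envelope, and no general calibration
theorem.
\end{abstract}

\section{Introduction}

Large language models are commonly aligned using pairwise comparisons, either
through Reinforcement Learning from Human Feedback (RLHF) \citep{christiano} or
through Direct Preference Optimization (DPO) \citep{dpo}. Both fit a logistic
model to the observed labels. Random label flips therefore pull the fitted
reward margins toward zero.

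\citet{wang} address this bias with the \textit{Unbiased Reward Model} (URM)
and \textit{Unbiased Direct Preference Optimization} (UDPO) losses. Their main
result, stated across their Theorems~4.2, 4.5, and~4.9 and the accompanying
corollaries, is that these losses are noise-tolerant, downward compatible in
their parameter, and classification-calibrated. Each property has its own
calculation. The longest is for calibration, where the optimal conditional risk
is computed in three regimes. The excess risk bound then rests on a theorem of
\citet{bjm}.

Our proof treats a margin $u$ as a bet of size $c\tanh(u/2)$ on the label, where
the cap $c$ is set by the parameter of the loss. The expected log return
improves whenever the stake moves toward the mean of the label. This locates
the optimum for every noise rate at once. For calibration and the risk bound,
even the optimum is unnecessary: to show that a predictor is far from optimal,
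it suffices to exhibit a better one.

The paper makes three contributions:
\begin{itemize}
\item We obtain the correction formulas, noise tolerance, and downward
compatibility, for both RLHF and DPO, from one elementary lemma.
\item We prove calibration by comparing with the zero stake, with no division
into noise regimes.
\item We prove the excess risk bound, with the same function $\psi$, by one
chain of inequalities that replaces the theorem of \citet{bjm}.
\end{itemize}

\section{Related Work}

The results below are cited for credit and comparison. Our proofs assume none
of them.

\noindent\textbf{Loss Correction.}
Up to a constant, the URM loss is cross-entropy with forward correction
\citep{sukhbaatar,patrini}. A likelihood of this form also appears in
\citet{christiano}, who allow for random annotator responses. When the noise
rate is known, recovery of the clean optimum is an instance of Theorem~2 of
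\citet{patrini}, and our Corollary~\ref{coro:urm} is their argument in one
dimension. Downward compatibility can also be deduced from the asymmetry-ratio
criterion of \citet{zhou}.

\noindent\textbf{Log Loss and Betting.}
The function $G_m$ below is the growth rate of \citet{kelly}. The monotonicity
in Lemma~\ref{lemm:stake} is a standard property of proper losses
\citep{rw10}. Its consequence for log loss on a restricted interval is also
known; see, for example, Lemma~1 of \citet{li}.

\noindent\textbf{Calibration and Risk Bounds.}
\citet{lin} gives conditions under which the minimizer of a margin loss, when it
exists, has the Bayes sign. Quantitative bounds are developed by
\citet{zhang}, \citet{bjm}, and \citet{rw09}. The closest bound is that of
\citet{awasthi} for logistic loss over linear predictors with bias at most $B$.
For $B=\log(1/a)$, their transformation equals $\psi/\log 2$, with $\psi$ as in
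Corollary~\ref{coro:risk}. The usual method computes the least conditional
regret of a wrong prediction, finds a convex lower bound for it, and applies
Jensen's inequality. Our comparison shortens this method by using a familiar
fact from the same literature: for a fixed prediction, the conditional risk is
affine in the label probability.

\section{Preliminary}

A comparison is a triple $X=(x,y_1,y_2)$ consisting of a prompt and two
responses. Its label is $Y=+1$ if $y_1$ is preferred and $Y=-1$ otherwise.

\noindent\textbf{RLHF.}
A reward model $r$ has margin $\Delta=r(x,y_1)-r(x,y_2)$. It predicts $Y=+1$
with probability $\sigma(\Delta)=1/(1+e^{-\Delta})$.

\noindent\textbf{DPO.}
Given a reference policy $\pi_{\rm ref}$ and $\beta>0$, a policy $\pi$ makes the
same prediction with margin $\Delta=\log U$, where
\begin{equation}
U=\left(\frac{\pi(y_1|x)\,\pi_{\rm ref}(y_2|x)}
{\pi(y_2|x)\,\pi_{\rm ref}(y_1|x)}\right)^{\beta}.
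\label{eq:U}
\end{equation}

\noindent\textbf{Noisy Preference Model.}
Let $p^*\in[0,1]$ be the clean probability that $Y=+1$ given $X$, and let
$m^*=2p^*-1$. Flipping the label with probability $\eta\in[0,\frac12)$ changes
its conditional mean from $m^*$ to
\begin{equation}
m=(1-2\eta)\,m^*.
\label{eq:noise}
\end{equation}
\citet{wang} assume deterministic clean preferences, $p^*\in\{0,1\}$. We need
this only in Corollary~\ref{coro:down}.

\noindent\textbf{Losses and Optimality.}
For an assumed noise rate $\hat\eta\in[0,\frac12)$, put
\begin{equation}
a=\frac{\hat\eta}{1-\hat\eta},\qquad
c=\frac{1-a}{1+a}=1-2\hat\eta,\qquad
\Loss_a(u)=-\log\frac{e^u+a}{e^u+1}.
\end{equation}
The URM and UDPO losses are $\Loss_a(Y\Delta)$ for the two margins above. The
standard reward model and DPO losses are $\Loss_0(Y\Delta)$. At a comparison
whose label has mean $m$, the conditional risk is
\begin{equation}
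C_m(u)=\tfrac{1+m}{2}\,\Loss_a(u)+\tfrac{1-m}{2}\,\Loss_a(-u).
\label{eq:C}
\end{equation}
As in the proofs of \citet{wang}, a model is \emph{optimal} if its margin
minimizes the conditional risk at each comparison. Deterministic labels call for
infinite margins, so we allow $u\in[-\infty,\infty]$. Functions are extended to
endpoints by their limits, and terms of weight zero are omitted.

\section{Unbiased Alignment with Capped Stakes}

We state the results here and prove them in Appendix~\ref{ap:proofs}. Define
the \emph{stake} of a margin $u$, and the expected log return of a stake
$t\in[-1,1]$, by
\begin{equation}
s(u)=c\tanh(u/2),\qquad
G_m(t)=\tfrac{1+m}{2}\log(1+t)+\tfrac{1-m}{2}\log(1-t).
\end{equation}
The map $s$ is an odd increasing bijection from $[-\infty,\infty]$ to $[-c,c]$,
and $G_m(0)=0$.

\begin{lemma}
\label{lemm:stake}
For all $a\in[0,1)$ and $m\in[-1,1]$,
\begin{equation}
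C_m(u)=\Loss_a(0)-G_m(s(u)),
\label{eq:key}
\end{equation}
and $G_m$ is strictly increasing on $[-1,m]$ and strictly decreasing on $[m,1]$.
In particular:
\begin{enumerate}
\item[(i)] The optimal margin is unique, and its stake is the point of $[-c,c]$
nearest to $m$.
\item[(ii)] If $m\ge0\ge u$ or $m\le0\le u$, then $C_m(u)\ge\Loss_a(0)$.
\end{enumerate}
\end{lemma}

\subsection{Reward Model Learning}

\noindent\textbf{Noisy Reward Model Correction.}
Under the standard loss the cap is $1$, so the optimal stake is the mean of the
label. Noise simply rescales it.

\begin{theorem}[Theorem 4.2 of \citealp{wang}]
\label{theo:reward}
Let $\Delta^*$ and $\Delta^\eta$ be the optimal margins for $\Loss_0$ under clean
and noisy labels. Then
$\tanh(\Delta^\eta/2)=(1-2\eta)\tanh(\Delta^*/2)$. Equivalently,
\begin{equation}
\Delta^*=\log\frac{e^{\Delta^\eta}-a}{1-a\,e^{\Delta^\eta}},
\qquad a=\frac{\eta}{1-\eta}.
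\label{eq:correction}
\end{equation}
\end{theorem}

\noindent\textbf{Noise Tolerance.}
When $\hat\eta=\eta$, the URM loss rescales the stake by the same factor, and the
two factors cancel.

\begin{corollary}[Corollary 4.3 of \citealp{wang}]
\label{coro:urm}
If $\hat\eta=\eta$, the unique optimal margin for the URM loss under noisy labels
is $\Delta^*$.
\end{corollary}

\subsection{Direct Preference Optimization}

The preceding statements concern only the margin, so they also apply to
policies.

\begin{theorem}[Theorem 4.5 and Corollary 4.6 of \citealp{wang}]
\label{theo:dpo}
Let $U^*$ and $U^\eta$ be the ratios \eqref{eq:U} of optimal DPO policies under
clean and noisy labels, and let $a=\frac{\eta}{1-\eta}$. Then
\begin{equation}
U^*=\frac{U^\eta-a}{1-a\,U^\eta}.
\end{equation}
With this $a$, a policy is optimal for the UDPO loss under noisy labels exactly
when its ratio is $U^*$.
\end{theorem}

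\subsection{Further Theoretical Analysis}

\noindent\textbf{Parameter Downward Compatibility.}
If clean preferences are deterministic and the noise rate is overestimated, the
mean of the label lies beyond the cap. The largest available bet is then best.

\begin{corollary}[Corollary 4.7 of \citealp{wang}, with a converse]
\label{coro:down}
Suppose $p^*\in\{0,1\}$. The optimal margin for $\Loss_a$ under noise rate $\eta$
is $\Delta^*$ if and only if $\eta\le\hat\eta$. In that case the conditional
risk strictly decreases as the margin of the truly preferred response grows.
\end{corollary}

\noindent\textbf{Classification Calibration.}
Now let $(X,Y)$ have any distribution, and write $m=m(X)=\E[Y|X]$. We use a
definition that includes both the sign condition stated by \citet{wang} and the
strict gap of \citet{bjm} that their proof establishes.

\begin{definition}
A loss is classification-calibrated if, for every $m\ne0$, the optimal margin has
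the sign of $m$ and
\begin{equation}
\inf_{u\in\mathbb{R}:\;mu\le0}C_m(u)\;>\;\inf_{u\in\mathbb{R}}C_m(u).
\label{eq:gap}
\end{equation}
\end{definition}

A bet on the less likely label does no better than the zero stake, whereas a
small bet on the more likely label does strictly better.

\begin{theorem}[Theorem 4.9 of \citealp{wang}]
\label{theo:calibration}
For every $a\in[0,1)$, the loss $\Loss_a$ is classification-calibrated.
\end{theorem}

\noindent\textbf{Excess Risk Bound.}
For a measurable score $f$, let $R(f)=\mathbb{P}(\sgn f(X)\ne Y)$, with
$\sgn0=+1$, and let $R_{\Loss}(f)=\E\,\Loss_a(Yf(X))$. Write $R^*$ and
$R^*_{\Loss}$ for their infima over $f$. The next result holds whether or not
infinite scores are allowed.

\begin{corollary}[Corollary 4.10 of \citealp{wang}]
\label{coro:risk}
For every $a\in[0,1)$ and every measurable $f$,
\begin{equation}
\psi\big(R(f)-R^*\big)\le R_{\Loss}(f)-R^*_{\Loss},
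\end{equation}
where, with $\mathcal{H}_{\rm bin}(p)=-p\log p-(1-p)\log(1-p)$,
\begin{equation}
\psi(\rho)=G_\rho\big(\min\{\rho,c\}\big)=
\begin{cases}
\log2-\mathcal{H}_{\rm bin}\big(\frac{1+\rho}{2}\big), & 0\le\rho<c,\\[2pt]
\log\frac{2}{1+a}+\frac{1-\rho}{2}\log a, & c\le\rho\le1.
\end{cases}
\label{eq:psi}
\end{equation}
The function $\psi$ is convex, nondecreasing, and positive on $(0,1]$.
\end{corollary}

Thus every minimizer of $R_{\Loss}$ is a Bayes classifier, and
$R_{\Loss}(f_n)\to R^*_{\Loss}$ implies $R(f_n)\to R^*$.

\noindent\textbf{Instance-Dependent Noise.}
Equation~\eqref{eq:noise} is used at one comparison at a time, so $\eta$ may
depend on $X$. The correction formulas then hold with the local value of $a$.
Corollary~\ref{coro:down} gives recovery for any single $\hat\eta<\frac12$
satisfying $\hat\eta\ge\sup_X\eta(X)$.

\noindent\textbf{Role of the Assumptions.}
Two conventions inherited from \citet{wang} cannot be dropped. First,
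Theorem~\ref{theo:reward} needs optimality at each comparison. If
$y_1\succ y_2\succ y_3$ deterministically and $\eta>0$, all three optimal noisy
margins equal $\log\frac{1-\eta}{\eta}$, and no reward function has these three
differences. Second, Corollary~\ref{coro:down} needs deterministic clean
preferences. If $0<|m^*|<1$ and $\eta<\hat\eta$, Lemma~\ref{lemm:stake}(i) gives
an optimal margin $u$ with
\[
|\tanh(u/2)|=\min\Big\{1,\ \frac{1-2\eta}{1-2\hat\eta}\,|m^*|\Big\}>|m^*|.
\]
This margin has the correct sign but is larger in magnitude than $\Delta^*$.

\section{Comparison of Proofs}

Table~\ref{tab:compare} compares our argument with the original one and with the
shortest route we know through earlier general results. For a known noise rate,
we shorten the original calculation but claim no gain over \citet{patrini}. The
gain over both routes lies in the rest of the guarantee. One lemma serves all
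three properties, and neither calibration nor the risk bound requires
evaluating the optimal risk. The two branches of $\psi$ appear only in a final
substitution, and its convexity is a by-product that the bound never uses.

\begin{table}[ht]
\centering
\small
\caption{The work required for each part of the guarantee.}
\label{tab:compare}
\begin{tabular}{p{0.14\textwidth}p{0.27\textwidth}p{0.27\textwidth}p{0.19\textwidth}}
\toprule
Part & \citet{wang} & Earlier general results & This paper\\
\midrule
Correction and tolerance
& Elimination and inversion, for RLHF and again for DPO
& Properness and forward correction \citep{patrini}
& Lemma~\ref{lemm:stake} with $|m|\le c$\\
\addlinespace
Downward compatibility
& Sign analysis of a further derivative
& Compute the asymmetry ratio \citep{zhou}, or clip the log loss minimizer
& Lemma~\ref{lemm:stake} with $|m|\ge c$\\
\addlinespace
Calibration
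& Stationarity equation, three regimes, and an auxiliary inequality
& Sign criterion \citep{lin}, extended to infinite minimizers and to the gap
\eqref{eq:gap}
& Compare with the zero stake\\
\addlinespace
Risk bound
& Piecewise optimal risk, convexity check, and the theorem of \citet{bjm}
& Piecewise regret, convexity check, and a transfer theorem \citep{bjm,awasthi}
& Compare with one fixed stake\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Label flips shrink the mean of a preference label, and the URM and UDPO losses
cap the stake that a model can place on it. Since the expected log return
improves as the stake approaches the mean, the losses are noise-tolerant,
downward compatible, and calibrated. Correcting a predictor's wrong decisions
with one fixed stake gives the excess risk bound.

\section*{Impact Statement}
This paper simplifies the analysis of existing training objectives. It introduces
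no new model, dataset, or training method.

\appendix

\section{Proofs}
\label{ap:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemm:stake}}]
Since $\tanh(u/2)=\frac{e^u-1}{e^u+1}$, we have
\[
\frac{e^u+a}{e^u+1}=\frac{1+a}{2}+\frac{1-a}{2}\tanh\frac u2
=\frac{1+a}{2}\big(1+s(u)\big).
\]
Thus $\Loss_a(\pm u)=\Loss_a(0)-\log(1\pm s(u))$, which gives \eqref{eq:key}.
The monotonicity follows from
\[
G_m'(t)=\frac{m-t}{1-t^2}\qquad(-1<t<1),
\]
and it implies (i). In (ii), the point $0$ lies between $s(u)$ and $m$, so
$G_m(s(u))\le G_m(0)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:reward}}]
Lemma~\ref{lemm:stake}(i), applied to $\Loss_0$, gives $\tanh(\Delta^*/2)=m^*$
and $\tanh(\Delta^\eta/2)=m$. The first claim is therefore \eqref{eq:noise}.
For $\eta=0$, this also proves \eqref{eq:correction}. Otherwise put $c=1-2\eta$
and $z=e^{\Delta^\eta}$, so that $m=cm^*=\frac{z-1}{z+1}$ and
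$a=\frac{1-c}{1+c}$. Then
\[
e^{\Delta^*}=\frac{1+m^*}{1-m^*}
=\frac{c(z+1)+(z-1)}{c(z+1)-(z-1)}=\frac{z-a}{1-az}.
\]
At $m^*=-1$ every expression is $0$, and at $m^*=1$ every expression is
$+\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{coro:urm}}]
Here $m=cm^*$ lies in $[-c,c]$. By Lemma~\ref{lemm:stake}(i), $u$ is optimal
exactly when $c\tanh(u/2)=cm^*$, that is, when $u=\Delta^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:dpo}}]
Substitute $\Delta=\log U$ in Theorem~\ref{theo:reward} and
Corollary~\ref{coro:urm}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{coro:down}}]
Order the responses so that $m^*=1$. Then $\Delta^*=+\infty$, whose stake is
$c$. By Lemma~\ref{lemm:stake}(i), this stake is optimal exactly when
$m=1-2\eta\ge c=1-2\hat\eta$. In that case $G_m$ strictly increases on all of
$[-c,c]$, so $C_m$ strictly decreases.
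\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:calibration}}]
Let $m\ne0$. By Lemma~\ref{lemm:stake}(i), the optimal margin has the sign of
$m$. By (ii), the left side of \eqref{eq:gap} is at least $\Loss_a(0)$. For a
small nonzero $u$ with the sign of $m$, the stake $s(u)$ lies strictly between
$0$ and $m$. Hence $G_m(s(u))>0$ and $C_m(u)<\Loss_a(0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{coro:risk}}]
Let $W=\{\sgn f\ne\sgn m\}$. A prediction $y\in\{-1,+1\}$ errs with conditional
probability $(1-ym)/2$. Hence $\sgn m$ is a Bayes classifier, and
\[
\rho:=R(f)-R^*=\E\big[|m|\one_W\big].
\]
We may assume $R_{\Loss}(f)<\infty$. Fix $t\in[0,c)$. Let $g$ equal $f$ outside
$W$ and the finite margin $s^{-1}(t)\sgn m$ on $W$. On $W$,
Lemma~\ref{lemm:stake} gives $C_m(f)\ge\Loss_a(0)$ and
$C_m(g)=\Loss_a(0)-G_{|m|}(t)$. Therefore
\[
R_{\Loss}(f)-R^*_{\Loss}
\;\ge\;R_{\Loss}(f)-R_{\Loss}(g)
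\;\ge\;\E\big[\one_W\,G_{|m|}(t)\big]
\;\ge\;\E\big[G_{|m|\one_W}(t)\big]
\;=\;G_\rho(t).
\]
The third inequality holds because $G_0(t)\le0$, and the equality holds because
$G_m(t)$ is affine in $m$. By the monotonicity in Lemma~\ref{lemm:stake},
\[
\sup_{0\le t<c}G_\rho(t)=G_\rho\big(\min\{\rho,c\}\big)=\psi(\rho),
\]
which proves the bound. Substituting $t=\rho$, or $t=c$ with $1+c=\frac2{1+a}$
and $1-c=\frac{2a}{1+a}$, gives the two expressions in \eqref{eq:psi}.

Finally, $\psi$ is a supremum of nondecreasing affine functions of $\rho$, so it
is convex and nondecreasing. For $\rho>0$, Lemma~\ref{lemm:stake} gives
$\psi(\rho)>G_\rho(0)=0$.
\end{proof}

\end{document}
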